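# OPTIMAL RATES OF CONVERGENCE FOR NONPARAMETRIC REGRESSION ON LAGGED INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_t$, $t=0,\pm1,\dots$, be independent inputs and set $Y_t=\theta(X_{t-d+1},\dots,X_t)+Z_t$, where $\theta$ has smoothness $s$ and $Z_t$ is a stationary Gaussian series independent of the inputs. The optimal $L^2$ rate $n^{-r}$ for estimating $\theta$, up to an additive constant, is determined for every ARMA error series, invertible or not. It is governed by the divisors, of degree less than $d$, of the polynomial formed from the unit roots of the moving average part. With $k<d$ simple unit roots, $r=s/(2s+d-\min(k,s))$, so that each root removes one dimension until $s$ have been removed. If $\theta$ is additive, the same roots are of no help, and $r$ jumps from $s/(2s+1)$ to $s/(s+1)$ when $k$ reaches $d$. Thus error spectra that are rearrangements of one another can have different optimal rates. For an arbitrary spectral density, the usual rate is optimal exactly when a certain block of consecutive errors cannot be perfectly interpolated.

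**Keywords.** Lagged inputs, optimal rates of convergence, noninvertible moving averages, additive regression, interpolation.

## 1. INTRODUCTION

A basic task in bivariate time series analysis is to learn how an output $Y_t$ responds to the recent values of an input $X_t$. Set $\mathbf X_t=(X_{t-d+1},\dots,X_t)$ and suppose that

$$Y_t=\theta(\mathbf X_t)+Z_t,\tag{1.1}$$

where $Z_t$ is a stationary error series. The function $\theta(\cdot)$ is to be estimated from $(\mathbf X_1,Y_1),\dots,(\mathbf X_n,Y_n)$.

Truong and Stone (1987) regard this problem as an instance of regression on a $d$-dimensional explanatory variable. They give conditions under which local averages and local medians attain the rate that is optimal for random samples. They also ask whether additivity removes the curse of dimensionality for time series as it does for random samples.

A vector of lagged inputs, however, is a special kind of explanatory variable: every input passes through each of its $d$ coordinates in turn. The question considered here is whether this overlap affects the *optimal* rate. It does so when the spectral density of the errors has zeros.

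Such errors arise, for instance, when a flow is recorded by differencing noisy readings of a stock. Then $Z_t=e_t-e_{t-1}$, where the $e_t$ are the reading errors.

**Quiet Frequencies vs Overlapping Windows**

In this example there is almost no noise near frequency zero. If the signal $\theta(\mathbf X_t)$ has power there, it can be estimated unusually well. But suppose that

$$\theta(x_1,\dots,x_d)=g(x_2,\dots,x_d)-g(x_1,\dots,x_{d-1}).$$

Because the windows overlap, the signal is now itself a differenced series. Cumulating the outputs gives an ordinary regression with independent errors and $d-1$ variables. So $\theta$ can avoid a quiet frequency, at the price of one variable.

When there are several zeros, or multiple zeros, $\theta$ can avoid some of them and not others. Moreover, the details of $\theta$ that are too fine to estimate act as noise and partly fill in each zero. The optimal rate balances these effects.

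Earlier work is reviewed in the next section. The results are stated in Section 3 and discussed in Section 4.

## 2. DEVELOPMENTS IN REGRESSION WITH DEPENDENT ERRORS

For random samples the optimal rate is $n^{-s/(2s+d)}$ (Stone, 1982), and it is $n^{-s/(2s+1)}$ for additive functions (Stone, 1985). Kernel estimators under mixing conditions were studied by Robinson (1983), Truong and Stone (1987, 1992), Tran (1993) and Hansen (2008), and additive spline estimators by Huang and Yang (2004). The benchmark in this literature is the rate for random samples.

Lower bounds for specified error series have mostly concerned long memory, which slows the rate under a fixed design (Hall and Hart, 1990). For independent random covariates, and under conditions on the error covariance matrices, Yang (2001) showed that the optimal rate is the slower of the usual rate and the rate for estimating a mean. See also Efromovich (1999) and Kulik and Raimondo (2009).

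Truong and Stone (1994) considered autoregressive errors. Prewhitening was used to reduce the asymptotic variance by Xiao, Linton, Carroll and Mammen (2003), and in distributed lag and transfer function models by Linton and Mammen (2008) and Liu, Chen and Yao (2010). There the errors are invertible and the rate is unchanged. For parametric inference on moving average unit roots, see Davis and Song (2011). The dependence of the optimal rate on how the number of unit roots compares with the number of lags appears not to have been considered.

Several tools used below are borrowed. The decomposition (5.1) is a form of the martingale and coboundary decomposition of Gordin (1969). Estimation by cross-correlation with orthogonal functions of the input goes back to Lee and Schetzen (1965). Repeated refitting of residuals on fresh samples is due to Wasilkowski and Woźniakowski (2007), and the doubling of the sample sizes to Krieg (2019). The spectral description of interpolation errors is classical (Kolmogorov, 1941; Rozanov, 1967). The use of the van Trees inequality follows Gill and Levit (1995).

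## 3. NONPARAMETRIC REGRESSION ON LAGGED INPUTS

Fix $s>0$ and integers $1\le q\le d$. The Hölder norm of a function on a cube is the least $M$ such that its derivatives of order at most $\lceil s\rceil-1$ are bounded by $M$, and those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $M$.

ASSUMPTION 1. *The function $\theta$ belongs to the class $\Theta$ of functions on $[0,1]^d$ of the form*

$$\theta(\mathbf x)=\sum_{i=0}^{d-q}\theta_i(x_{i+1},\dots,x_{i+q}),$$

*where each $\theta_i$ has Hölder norm at most $M_0$.*

The case $q=d$ is the unrestricted model, and the case $q=1$ is the additive model. Truong and Stone (1987) take $q=d$ and $s=1$.

ASSUMPTION 2. *The inputs are independent, with a known distribution $\mu$ on $[0,1]$ whose density lies between $M_1^{-1}$ and $M_1$.*

For a function $F$ of frequency, write $\int F=(2\pi)^{-1}\int_{-\pi}^{\pi}F(\omega)\,d\omega$. Polynomials are regarded as functions of frequency through $z=e^{i\omega}$.

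ASSUMPTION 3. *The errors form a stationary Gaussian series with mean zero, independent of the inputs. They have a spectral density $f$, so that $E(Z_0Z_u)=\int e^{iu\omega}f$.*

Let $\|\cdot\|$ denote the norm of $L^2(\mu^d)$. Set $\theta^\circ=\theta-E\theta(\mathbf X_0)$ and

$$R_n=\inf_{\hat\theta_n}\sup_{\theta\in\Theta}E\|\hat\theta_n-\theta^\circ\|^2.$$

The additive constant is a separate, parametric matter. If $f$ is bounded, the average of the outputs estimates it with mean square error $O(n^{-1})$. The lower bounds below use only centered functions, so they also apply to the estimation of $\theta$ itself.

The first result says when the rate for random samples is optimal. Consider the best linear interpolation of the block $Z_0,\dots,Z_{d-q}$ from all the other $Z_u$. Let $\sigma^2$ be the largest eigenvalue of the covariance matrix of the interpolation errors.

THEOREM 1. *Under Assumptions 1–3, set $r_0=s/(2s+q)$. There are positive constants $c$ and $C$, not depending on $f$, such that*

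$$c\,\sigma^{4r_0}\le\liminf_n n^{2r_0}R_n\le\limsup_n n^{2r_0}R_n\le C\sigma^{4r_0}.$$

Thus the usual additive rate is optimal if and only if a block of $d$ consecutive errors is not determined by the others. The next condition makes it possible to find the rate when $\sigma=0$. Every nondegenerate ARMA series satisfies it.

ASSUMPTION 4. *There is a constant $M_2$ such that $M_2^{-1}|P_*|^2\le f\le M_2|P_*|^2$. Here $P_*=\prod_lG_l^{\kappa_l}$ is a finite, possibly empty, product, the $\kappa_l$ are positive integers, and the $G_l$ are distinct monic irreducible real polynomials with zeros on the unit circle.*

For a monic real divisor $P$ of $P_*$, let $a_l(P)$ be the exponent of $G_l$ in $P$. Let $\mathcal P$ be the set of such divisors of degree less than $d$, and set $D(P)=\min(q,d-\deg P)$. Consider the equations

$$\gamma(P)=\max_l\rho_l\Big(2-\frac{2a_l(P)+1}{\kappa_l}\Big)_+,\qquad r(P)=\frac{s\,(1+\gamma(P))}{2s+D(P)},\tag{3.1}$$

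$$\rho_l=\min\{r(P):P\in\mathcal P,\ a_l(P)=0\},\tag{3.2}$$

where an empty maximum is zero. As a map of the nonnegative vector $(\rho_l)$, the right side of (3.2) is a contraction in the maximum norm, with constant at most $2s/(2s+1)$. Hence there is a unique nonnegative solution, and its coordinates are positive. Set

$$r=\min_{P\in\mathcal P}r(P).$$

These quantities may be read as follows. The part of the signal that avoids the zeros of $P$ has $D(P)$ variables and can be estimated with accuracy $n^{-r(P)}$. The parts that do not avoid $G_l$ fill in the zeros of $G_l$ to the level $n^{-2\rho_l}$. Then $n^{-\gamma(P)}$ is the effective error variance at the best zero that remains for $P$.

Write $a_n\asymp b_n$ if $a_n=O(b_n)$ and $b_n=O(a_n)$. The main result is the following.

THEOREM 2. *Under Assumptions 1–4,*

$$R_n\asymp n^{-2r}.$$

*Moreover, there are estimators such that $E|\hat\theta_n(\mathbf x)-\theta^\circ(\mathbf x)|^2=O(n^{-2r})$ uniformly over $\mathbf x\in[0,1]^d$ and $\theta\in\Theta$.*

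The upper bound does not use normality. The lower bound rests on Lemma A of the Appendix, which shows that fine details of $\theta$ do fill in the zeros.

COROLLARY. *Under Assumptions 1–4, suppose that $P_*$ has $k\ge1$ distinct complex zeros, and set $\kappa=\max_l\kappa_l$.*

*(i) If all the zeros have multiplicity $\kappa$, then*

$$r=\min_{a}\ \frac{s}{2s+\min(q,d-ak)}\Big(1+\frac{s\,(2\kappa-2a-1)_+}{s+\kappa q}\Big),$$

*the minimum being over the integers $a$ with $0\le a\le\kappa$ and $ak<d$.*

*(ii) In particular, if the zeros are simple, then $r$ is as follows.*

| | $k<d$ | $k\ge d$ |
|---|---|---|
| unrestricted ($q=d$) | $s/(2s+d-\min(k,s))$ | $s/(s+d)$ |
| additive ($q=1$) | $s/(2s+1)$ | $s/(s+1)$ |

*(iii) If $q=d$ and $s\le1$, then $r=s\kappa/(s+\kappa d)$, whatever the other multiplicities.*

The estimator in Theorem 2 uses $P_*$. This is unnecessary when the rate is slower than $n^{-1/2}$.

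THEOREM 3. *There are estimators $\hat\theta_n$, not depending on $f$, with the following property. If Assumptions 1–4 hold and $r<1/2$, then $n^r\|\hat\theta_n-\theta\|$ is bounded in probability, uniformly over $\Theta$.*

All of these results are proved in Section 5.

## 4. DISCUSSION

Let $Z_t=e_t-e_{t-k}$, where the $e_t$ are independent standard normal variables. The spectral densities $2-2\cos k\omega$, $k\ge1$, are rearrangements of one another. They give the same variance, the same prediction error and the same limiting distribution of the eigenvalues of the covariance matrix. By part (ii) of the Corollary, none of these determines the optimal rate. When $k=12$, an additive Lipschitz function of twelve consecutive inputs can be estimated at the rate $n^{-1/2}$. With thirteen inputs the optimal rate is $n^{-1/3}$.

This bears on the question of Truong and Stone about additivity. In model (1.1) the rate $n^{-s/(2s+1)}$ is always attainable for $\theta^\circ$. The optimal rate, however, need not be independent of $d$.

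The hardest functions may avoid a multiple zero only in part. Let $P_*=(z-1)^2$, $q=d=3$ and $s=3/2$. The divisors $1$, $z-1$ and $(z-1)^2$ give $r(P)=2/5$, $9/25$ and $3/8$. Hence $r=9/25$, compared with $1/4$ for independent errors.

The estimators use observations far from $\mathbf x$ to cancel the errors of observations near $\mathbf x$. For this reason smoothness is assumed on the whole range of the inputs, and not only on a neighborhood of $\mathbf x$.

The results do not cover dependent inputs, an unknown input distribution, or autoregression. It would also be of interest to find the optimal $L^\infty$ rate, and an analogue of the local median that exploits the zeros when the errors have heavy tails.

## 5. PROOF OF THEOREMS

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$ or $\theta$, or on the parameters $N$ and $\Lambda$ introduced below. The Euclidean norm of a vector or sequence is $|\cdot|$. The coefficient of $z^u$ in a polynomial $P$ is $P[u]$. For a sequence $v$, set $(Sv)(u)=v(u+1)$. For a random function $g$, set $\|g\|_*^2=\sup_{\mathbf x}Eg(\mathbf x)^2$.

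**Lemma 1.** *Let the inputs be independent, not necessarily identically distributed. Let $A_{t,u}=\sum_ca_c(\mathbf X_t)b_c(\mathbf X_u)$ be a finite sum in which all the factors are bounded and have mean zero. Then, for finitely many vectors $w_{t,u}$,*

$$E\Big|\sum_{t,u}w_{t,u}(A_{t,u}-EA_{t,u})\Big|^2\le C\sum_{t,u}|w_{t,u}|^2EA_{t,u}^2,$$

*where $C$ depends only on $d$.*

*Proof.* Link two of the four indices $t,u,t',u'$ if they differ by less than $d$. The covariance of $A_{t,u}$ and $A_{t',u'}$ vanishes if some index is isolated. It also vanishes if the connected components are $\{t,u\}$ and $\{t',u'\}$. In every other case $(t',u')$ is within $3d$, in each coordinate, of $(t,u)$ or of $(u,t)$. Each term is therefore correlated with a bounded number of others, and the Schwarz inequality gives the result. ∎

For $0\le j<d$ set $D_j=\min(q,d-j)$. Let $\mathcal H_j$ consist of the bounded functions on $[0,1]^d$ that depend only on the last $D_j$ coordinates and have $\mu$-integral zero in $x_d$. If $g$ depends only on the last $d-\deg P$ coordinates, define the function $P(B)g$ on $[0,1]^d$ by

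$$(P(B)g)(\mathbf X_t)=\sum_uP[u]\,g(\mathbf X_{t-u}).$$

Let $\mathcal F_t$ be generated by the inputs up to time $t$. By Assumption 1, for $0\le u<d$,

$$E(\theta(\mathbf X_t)\mid\mathcal F_{t-u})-E(\theta(\mathbf X_t)\mid\mathcal F_{t-u-1})=\psi_u(\mathbf X_{t-u}),$$

where $\psi_u\in\mathcal H_u$ has bounded Hölder norm. Thus $\theta^\circ=\sum_uB^u\psi_u$.

Let $Q_j$, $j\ge0$, be monic real polynomials with $\deg Q_j=j$, and write $z^u=\sum_{j\le u}c_j(u)Q_j$, with $c_j(u)=0$ for $0\le u<j$. Then

$$\theta^\circ=\sum_{j<d}Q_j(B)g_j,\qquad g_j=\sum_{u=j}^{d-1}c_j(u)\psi_u\in\mathcal H_j,\tag{5.1}$$

and the $g_j$ have bounded Hölder norms. Integration over the latest input shows that

$$E\,g(\mathbf X_t)h(\mathbf X_u)=\langle g,h\rangle\,1_{\{t=u\}}\qquad\text{for }g,h\in\mathcal H_0.\tag{5.2}$$

Divide $[0,1]$ into $\nu_j$ equal intervals. Let $\Pi_j$ be the orthogonal projection onto those members of $\mathcal H_j$ that are polynomials, of degree less than $s$ in each variable, on each cell of the resulting grid. Write $\Pi_jg(\mathbf x)=\langle\Phi_{j,\mathbf x},g\rangle$ with $\Phi_{j,\mathbf x}\in\mathcal H_j$. The operator $\Pi_j$ is a tensor product of univariate projections, followed by subtraction of the integral over $x_d$. Hence Assumption 2 and Taylor's theorem give

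$$\|\Phi_{j,\mathbf x}\|^2\le C\nu_j^{D_j},\qquad\int|\Phi_{j,\mathbf x}|\,d\mu^d\le C,\qquad\sup|\Pi_jg_j-g_j|\le C\nu_j^{-s}.\tag{5.3}$$

Let $\tilde g_i\in\mathcal H_i$, $0\le i<d$, be preliminary estimators, and set $\tilde\theta=\sum_iQ_i(B)\tilde g_i$. Let $T$ be a set of $m$ consecutive times, and let $v_j$ be a finitely supported real sequence with $\sum_uv_j(u)=0$. Define

$$\hat g_j(\mathbf x)=\Pi_j\tilde g_j(\mathbf x)+\frac1m\sum_{t\in T}\Phi_{j,\mathbf x}(\mathbf X_t)\sum_uv_j(u)\big[Y_{t+u}-\tilde\theta(\mathbf X_{t+u})\big].\tag{5.4}$$

Note that $\hat g_j\in\mathcal H_j$.

**Lemma 2.** *Suppose that the preliminary estimators are independent of the inputs that enter (5.4). Set $e_i=g_i-\tilde g_i$ and $w_{ij}=Q_i(S)v_j$. Then*

$$\begin{aligned}\|\hat g_j-g_j\|_*^2\le{}&C\nu_j^{-2s}+C\sum_i\big(w_{ij}(0)-1_{\{i=j\}}\big)^2\|e_i\|_*^2\\&+\frac{C\nu_j^{D_j}}m\Big[\mathrm{Var}\Big(\sum_uv_j(u)Z_u\Big)+\sum_i|w_{ij}|^2\|e_i\|_*^2\Big],\end{aligned}$$

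*where $C$ does not depend on $f$ or $v_j$. The second term vanishes if $v_j(u)=c_j(u)$ for $0\le u<d$.*

*Proof.* Since $v_j$ sums to zero, the inner sum in (5.4) equals

$$\sum_uv_j(u)Z_{t+u}+\sum_i\sum_uw_{ij}(u)e_i(\mathbf X_{t+u}).$$

Set $A^i_{t,u}=\Phi_{j,\mathbf x}(\mathbf X_t)e_i(\mathbf X_u)$, and let $E'$ denote expectation given the preliminary estimators. By (5.2), $E'A^i_{t,u}=\Pi_je_i(\mathbf x)1_{\{t=u\}}$. Consequently, at the point $\mathbf x$,

$$\begin{aligned}\hat g_j-g_j={}&(\Pi_jg_j-g_j)+\sum_i\big(w_{ij}(0)-1_{\{i=j\}}\big)\Pi_je_i\\&+\frac1m\sum_{t\in T}\Phi_{j,\mathbf x}(\mathbf X_t)\sum_uv_j(u)Z_{t+u}\\&+\frac1m\sum_i\sum_{t\in T}\sum_uw_{ij}(u-t)\,(A^i_{t,u}-E'A^i_{t,u}).\end{aligned}$$

The four terms are bounded separately in mean square, so dependence between the errors and the preliminary estimators does not matter.

The first two terms are bounded by (5.3). By (5.2), the third has second moment $m^{-1}\|\Phi_{j,\mathbf x}\|^2\,\mathrm{Var}(\sum_uv_j(u)Z_u)$. For the fourth, apply Lemma 1 conditionally and use $E(A^i_{t,u})^2\le\|\Phi_{j,\mathbf x}\|^2\|e_i\|_*^2$.

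Finally, $\sum_uQ_i[u]c_j(u)$ is the coefficient of $Q_j$ in $Q_i$. This proves the last assertion. ∎

In the next two lemmas Assumption 4 is in force. For an integer $N\ge1$ set

$$\epsilon(P)=N^{-r(P)},\qquad V(P)=N^{-\gamma(P)},\qquad K(P)=\epsilon(P)^{-D(P)/s},\qquad L_l=N^{\rho_l/\kappa_l}.$$

By (3.1),

$$V(P)=\min\Big(1,\min_lL_l^{2a_l(P)+1-2\kappa_l}\Big),\qquad K(P)=\Big(\frac N{V(P)}\Big)^{\frac{D(P)}{2s+D(P)}},\qquad\epsilon(P)^2=\frac{K(P)V(P)}N.\tag{5.5}$$

In particular, if $P'$ divides $P\in\mathcal P$, then $V(P')\le V(P)$ and $K(P')\ge K(P)$.

Form a chain of divisors from $1$ to $P_*$ as follows. At a member $P\ne P_*$, choose the least $l$ attaining the maximum in $\gamma(P)$, and let the next member be $PG_l$. That maximum is positive, so $a_l(P)<\kappa_l$. Call $l$ *active* if it is chosen at some member of degree less than $d$.

**Lemma 3.** *If $l$ is active and $P\in\mathcal P$ is a member of the chain, then $L_l\le N$ and $\epsilon(P)\le L_l^{a_l(P)-\kappa_l}$. Also, there is a constant $\beta\in(0,1]$ such that $K(P)\le N^{1-\beta}$ for all $P\in\mathcal P$.*

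*Proof.* Let $P'$ be the first member at which $l$ is chosen. Then $a_l(P')=0$ and $V(P')=L_l^{1-2\kappa_l}$. By (3.2), $\epsilon(P')\le L_l^{-\kappa_l}$. Hence (5.5) gives

$$1\le K(P')\le N/L_l.\tag{5.6}$$

If $a_l(P)=0$, the bound on $\epsilon(P)$ follows from (3.2). Otherwise $P'$ divides $P$, so that

$$\epsilon(P)^2\le K(P')V(P)/N\le L_l^{2a_l(P)-2\kappa_l}.$$

For the last assertion, $K(P)\le K(1)$. If $P_*=1$, then $K(1)=N^{q/(2s+q)}$. Otherwise apply (5.6) to the index chosen at $P'=1$. ∎

Let $P_j$ be the last member of the chain of degree at most $j$, and take $Q_j=z^{j-\deg P_j}P_j$. For $j<d$ write $\epsilon_j=\epsilon(P_j)$ and $V_j=V(P_j)$.

**Lemma 4.** *For $j<d$ there is a real sequence $v_j$, supported on $[-2dN,6dN]$, that sums to zero, agrees with $c_j$ on $\{0,\dots,d-1\}$, and satisfies*

$$|P_*(S)v_j|^2+\sum_{i<d}\epsilon_i^2\,|Q_i(S)v_j|^2\le CV_j.\tag{5.7}$$

*Proof.* It suffices to find a sequence $v$, supported on $[-2dN,2dN]$, with the last two properties. One may then take $v_j(u)=v(u)-v(u-4dN)$. If $P_j=P_*$, then $V_j=1$ and the restriction of $c_j$ to $\{0,\dots,d-1\}$ will do.

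Otherwise let $P^+$ be the successor of $P_j$ in the chain, and set $b_l=a_l(P^+)$. The multiples of $P^+$ are spanned by the $Q_i$ with $i\ge\deg P^+$, and $\deg P^+>j$. Hence $P^+(S)c_j=0$ on the nonnegative integers.

Solving this recursion gives $c_j=\sum_lc_{jl}$, where the sum is over those $l$ with $b_l\ge1$. All of these are active. Each $c_{jl}(u)$ is real, and is a sum over the zeros $\zeta$ of $G_l$ of terms $\zeta^up_\zeta(u)$, where $p_\zeta$ is a polynomial of degree less than $b_l$. Extend $c_{jl}$ to all integers by this formula.

Let $\chi$ be a smooth function that equals one on $[-d,d]$ and vanishes outside $[-2d,2d]$. Set

$$v(u)=\sum_lc_{jl}(u)\chi(u/L_l).$$

Since $1\le L_l\le N$, this sequence has the required support and agrees with $c_j$ on $\{0,\dots,d-1\}$.

Put $w(u)=p_\zeta(u)\chi(u/L_l)$. Then $(S-\zeta)^a(\zeta^uw(u))=\zeta^{u+a}(S-1)^aw(u)$. The right side is bounded by $\sup|w^{(a)}|\le CL_l^{b_l-1-a}$, and it is supported on $O(L_l)$ points. Thus, if a fixed polynomial $Q$ is divisible by $G_l^a$,

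$$\big|Q(S)\big(c_{jl}\,\chi(\cdot/L_l)\big)\big|^2\le CL_l^{2b_l-1-2a}.$$

Apply this with $Q=P_*$ and $a=\kappa_l$, and with $Q=Q_i$ and $a=a_l(P_i)$. By Lemma 3, the left side of (5.7), with $v$ in place of $v_j$, is at most $C\sum_lL_l^{2b_l-1-2\kappa_l}$.

The $l$th term of this sum equals $V(P')$, where $P'$ is the member at which $l$ was chosen for the $b_l$th time. Since $P'$ divides $P_j$, that term is at most $V_j$. ∎

The lower bounds require some further notation. Let $\Gamma(F)$ be the $n\times n$ covariance matrix corresponding to a spectral density $F$, and set $\Gamma=\Gamma(f)$. Let $\preceq$ denote the usual order on symmetric matrices. For a real polynomial $P$ and $1-\deg P\le t\le n$, let $\mathbf p_t\in\mathbf R^n$ have coordinates $P[u-t]$, $1\le u\le n$. Then

$$\sum_t\mathbf p_t\mathbf p_t^{\top}=\Gamma(|P|^2),\qquad\mathbf p_t^{\top}\Gamma(F)^{-1}\mathbf p_t\le\int\frac{|P|^2}F.\tag{5.8}$$

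To verify the inequality, set $\hat y(\omega)=\sum_uy_ue^{iu\omega}$ for $y\in\mathbf R^n$. Then

$$(y^\top\mathbf p_t)^2\le\Big(\int|\hat y||P|\Big)^2\le y^\top\Gamma(F)y\int\frac{|P|^2}F.$$

Partition $[0,1)$ into the intervals $I_i=[1-(i+1)^{-1},1-(i+2)^{-1})$, $i\ge0$, and set $\mu_i=\mu(I_i)\asymp(i+1)^{-2}$. The *label* of an input is the index of the interval containing it. Let $\mathcal L$ be the $\sigma$-field generated by the labels. Given $\mathcal L$, the inputs are still independent.

Divide $I_i$ into $\nu$ equal intervals $J$. On each, choose a smooth function $\varphi_J$ supported in the interior of $J$, with $\int\varphi_J\,d\mu=0$ and $\int\varphi_J^2\,d\mu=\mu_i/\nu$, whose $a$th derivative is $O((\text{length }J)^{-a})$ for $a\le\lceil s\rceil$. By Assumption 2, a combination of two rescaled bumps has these properties.

The *family* $(i,\nu,D)$ consists of the $\nu^D$ products $\phi_c$ of such functions of the last $D$ coordinates. Their supports are disjoint. Hence, if all $|b_c|\le1$,

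$$\sum_cb_c\phi_c\quad\text{has Hölder norm at most}\quad C(i+1)^{2s}\nu^s.\tag{5.9}$$

Given $\mathcal L$, the variable $\phi_c(\mathbf X_t)$ has mean zero and is a function of the inputs with label $i$. Set $A_{t,u}=\sum_c\phi_c(\mathbf X_t)\phi_c(\mathbf X_u)$, and let $\xi_t$ be the indicator that $X_{t-D+1},\dots,X_t$ all have label $i$. Then

$$E(A_{t,u}\mid\mathcal L)=\xi_t1_{\{t=u\}},\qquad|A_{t,u}|\le C,\qquad E(A_{t,u}^2\mid\mathcal L)\le\nu^{-D}\ \text{ if }|t-u|\ge d.\tag{5.10}$$

A *nuisance system* is a finite, possibly empty, collection of functions $h_c$ with two properties. First, each has the form $Q(B)\phi$, where $Q$ is a real polynomial and $\phi$ belongs to a family with $i\ge1$. Second, $\sum_cb_ch_c\in\frac12\Theta$ whenever all $|b_c|\le1$. For such a system let $H$ be the matrix with entries $h_c(\mathbf X_t)$, $1\le t\le n$, and set $\Psi=\Gamma+HH^\top$.

**Lemma 5.** *Let $f$ and $F$ be positive almost everywhere. Suppose that, for some nuisance system,*

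$$E(\Psi^{-1}\mid\mathcal L)\preceq8\,\Gamma(F)^{-1}\quad\text{with probability at least }\tfrac12.\tag{5.11}$$

*Let $P$ be a real polynomial of degree less than $d$ with $\int|P|^2=1$, and set $D=\min(q,d-\deg P)$. Then*

$$R_n\ge c\Big(1+n\int\frac{|P|^2}F\Big)^{-2s/(2s+D)},$$

*where $c$ does not depend on $f$, $F$ or $P$.*

*Proof.* Set $\lambda=1+n\int|P|^2/F$, which may be assumed finite. Set $\nu=\lceil\lambda^{1/(2s+D)}\rceil$, $K=\nu^D$ and $\epsilon=c_0\nu^{-s}$. Let the $\phi_c$ form the family $(0,\nu,D)$, and put

$$\theta=\epsilon\sum_cb_cP(B)\phi_c+\sum_cb'_ch_c.$$

Let all the coefficients be independent, with density $\cos^2(\pi b/2)$ on $[-1,1]$. Then $\theta=\theta^\circ$. By (5.9), $\theta\in\Theta$ if $c_0$ is small.

By (5.2) and the disjointness of supports, the functions $P(B)\phi_c$ are orthogonal to one another and to the nuisance system. Their squared norms equal $\mu_0^D/K$. By Bessel's inequality, any estimator $\hat\theta_n$ therefore yields an estimator $\hat b$ with

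$$\|\hat\theta_n-\theta\|^2\ge c\,\epsilon^2K^{-1}|\hat b-b|^2.\tag{5.12}$$

Let $H_0$ be the matrix with entries $\epsilon(P(B)\phi_c)(\mathbf X_t)$, and set $G=[H_0,H]$. Given the inputs, the outputs follow a Gaussian linear model with design $G$ and covariance $\Gamma$. The prior density of each coefficient has Fisher information $\pi^2$. The van Trees inequality (Van Trees, 1968; Gill and Levit, 1995) states that, in this model, the Bayes mean square error matrix of any estimator of $(b,b')$ dominates

$$(\pi^2I+G^\top\Gamma^{-1}G)^{-1}\succeq\pi^{-2}(I+G^\top\Gamma^{-1}G)^{-1}.$$

By block inversion, the block of $(I+G^\top\Gamma^{-1}G)^{-1}$ corresponding to $b$ is $(I+H_0^\top\Psi^{-1}H_0)^{-1}$. Its trace is at least $K^2/(K+\mathrm{tr}\,\Psi^{-1}H_0H_0^\top)$.

Given $\mathcal L$, the matrices $H_0$ and $\Psi$ are independent. By (5.10), $E(H_0H_0^\top\mid\mathcal L)\preceq\epsilon^2\sum_t\mathbf p_t\mathbf p_t^\top$. On the event in (5.11), it follows from (5.8) that

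$$E(\mathrm{tr}\,\Psi^{-1}H_0H_0^\top\mid\mathcal L)\le8\epsilon^2(n+d)\int\frac{|P|^2}F\le CK.$$

Jensen's inequality now gives $E|\hat b-b|^2\ge cK$. By (5.12), $R_n\ge c\epsilon^2$, as required. ∎

**Proof of Theorem 1.** For the upper bound take $Q_j=z^j$, so that $g_j=\psi_j$ and $w_{ij}(0)=v_j(i)$.

Apply (5.4) to the first half of the sample, with $\tilde g_i=0$, $v_j=1_{\{j\}}-1_{\{d\}}$ and $\nu_j=\lceil n^{1/(2s+D_j)}\rceil$. By Lemma 2,

$$\|\hat g_j-g_j\|_*^2=O(n^{-2s/(2s+D_j)}).$$

For $j>d-q$ this is $o(n^{-2r_0})$, because $D_j<q$.

Now fix $\eta>0$ and $j\le d-q$. By the definition of $\sigma^2$, there is a finitely supported $v_j$ with $v_j(u)=1_{\{u=j\}}$ for $0\le u\le d-q$ and $\mathrm{Var}(\sum_uv_j(u)Z_u)\le\sigma^2+\eta$. Subtracting a distant translate makes $v_j$ sum to zero, and at most quadruples the variance.

Apply (5.4) with this $v_j$ to the second half of the sample, omitting its first $d$ observations and using the first estimators as preliminary ones. In the second term of Lemma 2, only indices $i>d-q$ contribute. Hence, uniformly over $\Theta$,

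$$\|\hat g_j-g_j\|_*^2\le C\nu_j^{-2s}+Cn^{-1}\nu_j^q(\sigma^2+\eta+o(1))+o(n^{-2r_0}).$$

Take $\nu_j=\lceil(n/(\sigma^2+\eta))^{1/(2s+q)}\rceil$ and $\hat\theta_n=\sum_jB^j\hat g_j$. Then $\limsup_nn^{2r_0}R_n\le C(\sigma^2+\eta)^{2r_0}$, and $\eta$ is arbitrary.

For the lower bound suppose that $\sigma>0$. Let $U_0,\dots,U_{d-q}$ be the interpolation errors. Let the coefficients of $P$ form a unit eigenvector of their covariance matrix for the eigenvalue $\sigma^2$, and set $U=\sum_uP[u]U_u$. Then $EU^2=\sigma^2$, and $E(UZ_u)=\sigma^2P[u]$ for every integer $u$.

Under the isometry $Z_u\mapsto e^{iu\omega}$ into $L^2(f)$, the variable $U$ corresponds to a function $h$ with $hf=\sigma^2P$. Thus $f>0$ almost everywhere, and

$$\sigma^2=\int|h|^2f=\sigma^4\int\frac{|P|^2}f.$$

Apply Lemma 5 with the empty nuisance system, $F=f$ and $D=q$. This gives $R_n\ge c(1+n/\sigma^2)^{-2r_0}$. ∎

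**Proof of Theorem 2.** For the upper bound, use the polynomials $Q_j$ of Lemma 4. Estimators $\hat g_j^N$ are constructed for $N=1,2,4,\dots$, starting from $\hat g_j^1=0$.

At stage $N$, apply (5.4) to a fresh stretch of the sample that shares no inputs with the earlier ones. Take $\tilde g_i=\hat g_i^{N/2}$, $\nu_j=\lceil\epsilon_j^{-1/s}\rceil$, the sequences $v_j$ of Lemma 4, and $m=\Lambda N$, where $\Lambda$ is a positive integer. The claim is that, for suitable $\Lambda$ and $C_2$,

$$\|\hat g_j^N-g_j\|_*^2\le C_2\,\epsilon_j^2\qquad\text{for all }j<d\text{ and all }N.\tag{5.13}$$

This holds for $N=1$ if $C_2$ is large. Suppose that it holds at stage $N/2$. Halving $N$ changes each $\epsilon_i$ by a constant factor, so $\|e_i\|_*^2\le CC_2\epsilon_i^2$ at stage $N$. By Assumption 4 and Parseval's identity,

$$\mathrm{Var}\Big(\sum_uv_j(u)Z_u\Big)\le M_2|P_*(S)v_j|^2.$$

Also $\nu_j^{D_j}\le2^dK(P_j)$, since $D_j\le D(P_j)$. By Lemmas 2 and 4 and (5.5), there is a constant $C_1$, not depending on $\Lambda$ or $C_2$, such that

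$$\|\hat g_j^N-g_j\|_*^2\le C_1\Big(\epsilon_j^2+\frac{K(P_j)V_j(1+C_2)}{\Lambda N}\Big)=C_1\epsilon_j^2\Big(1+\frac{1+C_2}\Lambda\Big).$$

Thus (5.13) follows by induction if $\Lambda\ge2C_1$ and $C_2\ge2C_1+1$.

Stage $N$ uses at most $(\Lambda+10d)N$ observations, so the construction can be continued up to some $N\asymp n$. By (5.1) and (5.13), the estimator $\hat\theta_n=\sum_jQ_j(B)\hat g_j^N$ satisfies $\|\hat\theta_n-\theta^\circ\|_*^2=O(n^{-2r})$.

For the lower bound, Lemma A of the Appendix provides, for large $n$, a nuisance system and a function $F$ that satisfy (5.11) and

$$\int\frac{|P|^2}F=O(n^{\gamma(P)})\qquad\text{for every }P\in\mathcal P.\tag{5.14}$$

Apply Lemma 5 to a constant multiple of $P$. By (3.1), $\liminf_nn^{2r(P)}R_n>0$ for every $P\in\mathcal P$. ∎

**Proof of the Corollary.** Set $\rho=s\kappa/(s+\kappa q)$. This is the fixed point of the increasing contraction

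$$h(x)=\frac{s\,(1+(2-1/\kappa)x)}{2s+q}.$$

Since $\rho_l\le r(1)$ for all $l$, (3.1) gives $r(1)\le h(r(1))$. Hence $r(1)\le\rho$. If $\kappa_l=\kappa$ and $a_l(P)=0$, then $r(P)\ge h(\rho_l)$. Hence $\rho_l\ge h(\rho_l)$, so that $\rho_l\ge\rho$. Therefore $\rho_l=r(1)=\rho$ whenever $\kappa_l=\kappa$.

In case (i), $\gamma(P)$ now depends only on $a=\min_la_l(P)$. For a given $a$, the value $r(P)$ is smallest when $\deg P$ takes its least value $ak$. This proves (i), and (ii) is the case $\kappa=1$.

For (iii), take $l$ with $\kappa_l=\kappa$ and set $a=a_l(P)$. Then $D(P)\le d-a$. Since $1=\rho(d/s+1/\kappa)$,

$$r(P)\ge\rho\,\frac{2s+d-s\min(2a/\kappa,\,2-1/\kappa)}{2s+d-a}.$$

The minimum is at most $a$ for all integers $a\ge0$ and $\kappa\ge1$. Thus $r(P)\ge\rho$ when $s\le1$. ∎

**Proof of Theorem 3.** Set $M=2\lceil n^{\log n}\rceil$. Consider all integers $1\le\Lambda\le n$, and all monic real polynomials $\tilde P$ of degree at most $\log n$ whose zeros are $M$th roots of unity. For each pair, compute the estimator of Theorem 2 from the first half of the sample, with $\tilde P$ in place of $P_*$. Add the average of the outputs in that half, and truncate to $[-dM_0,dM_0]$. The number of these candidates is $\exp(O(\log^3n))$.

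For large $n$, one $\tilde P$ is obtained by moving each conjugate pair of nonreal zeros of $P_*$ by $O(M^{-1})$. It has the same exponents (3.1) as $P_*$, and the same indices are chosen along its chain. The constants in Lemmas 2 and 4 remain bounded, since $Q_j$ and $c_{jl}$ depend continuously on the distinct zeros.

For this polynomial, $f\le C(|\tilde P|^2+M^{-2})$. The additional variance $CM^{-2}|v_j|^2$ is $O(V_j)$, because $|v_j|^2$ and $1/V_j$ are bounded by powers of $n$. Hence one candidate has mean square error $O(n^{-2r}+n^{-1})$.

Select the candidate with the least average squared residual over the second half of the sample, omitting its first $d$ observations. If a candidate differs from $\theta$ by $e$, its criterion is, apart from a common term, the average of

$$e(\mathbf X_t)^2-2Z_te(\mathbf X_t).$$

With probability tending to one, $\max_{t\le n}|Z_t|\le\log n$ and the average $\bar Z$ of the errors over these times satisfies $|\bar Z|\le n^{-1/2}\log n$. Condition on such errors and on the first half of the sample. The summands are then bounded by $C\log n$ and have variances at most $C\|e\|^2\log^2n$. They are independent within each residue class modulo $d$, and their average has mean $\|e\|^2-2\bar Z\int e\,d\mu^d$.

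By Bernstein's inequality, outside an event of probability $2d\exp(-\log^4n)$, the average differs from $\|e\|^2$ by at most $\frac12\|e\|^2+Cn^{-1}\log^6n$. With probability tending to one this holds for all candidates simultaneously. The selected candidate then has squared error at most $3\min\|e\|^2+Cn^{-1}\log^6n$. Since $r<1/2$, the theorem follows. ∎

## APPENDIX

It remains to construct the nuisance system used in Theorem 2. The expectation of $\Gamma+HH^\top$ is easily made to fill in the zeros of $f$, but (5.11) concerns the inverse. The system is therefore built in levels. Each level occupies its own interval $I_i$, and its fluctuations are absorbed by the next, finer level.

The following matrix Bernstein inequality will be used (Tropp, 2012, Theorem 1.4). Let $U_t$ be independent symmetric $n\times n$ random matrices with mean zero and operator norm at most $R$, and suppose that $\sum_tEU_t^2\preceq vI$. Then the operator norm of $\sum_tU_t$ exceeds $x$ with probability at most $2n\exp(-x^2/(2v+2Rx/3))$.

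**Lemma A.** *Under Assumptions 1–4, for all large $n$ there are a nuisance system and a function $F\ge f$ that satisfy (5.11) and (5.14).*

*Proof.* Let $\Lambda$ be a positive integer, to be chosen below. For $i\ge1$ set $N_i=\Lambda2^in$. In this proof $\epsilon_i(P)$, $V_i(P)$ and $K_i(P)$ denote the quantities in (5.5) at $N=N_i$, and constants do not depend on $i$.

For $P\in\mathcal P$ set

$$\tau_i=c_0(i+1)^{-2s-d-2},\qquad\delta_{i,P}=\tau_i\,\epsilon_i(P)\,\mu_i^{-D(P)/2}.$$

Level $i$ consists of the functions $\delta_{i,P}P(B)\phi$, where $P\in\mathcal P$ and $\phi$ ranges over the family $(i,\lceil\epsilon_i(P)^{-1/s}\rceil,D(P))$. This family has at least $K_i(P)$ members. By (5.9), level $i$ contributes at most $Cc_0(i+1)^{-2}$ to the Hölder norms in Assumption 1. Hence, for a small fixed $c_0\le1$, any finite number of levels form a nuisance system.

Let $H_i$ be the matrix of level $i$, and set $\mathbf z_{P,t}=\delta_{i,P}\mathbf p_t$. Let $A^P_{t,u}$ and $\xi^P_t$ be the variables in (5.10) for the family attached to $i$ and $P$. Then

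$$H_iH_i^\top=\sum_P\sum_{t,u}A^P_{t,u}\,\mathbf z_{P,t}\mathbf z_{P,u}^\top,\qquad\Delta_i:=E(H_iH_i^\top\mid\mathcal L)=\sum_P\sum_t\xi^P_t\,\mathbf z_{P,t}\mathbf z_{P,t}^\top.$$

Since $E\xi_t^P=\mu_i^{D(P)}$, it follows from (5.8) that

$$\Gamma+E\Delta_i=\Gamma(F_i),\qquad F_i=f+\tau_i^2\sum_{P\in\mathcal P}\epsilon_i(P)^2|P|^2.$$

Set $W_i=\Gamma(F_i)^{-1}$. Since $F_i\le CF_{i+1}$, we have $W_{i+1}\preceq CW_i$.

*Step 1: the filled spectrum.* Consider frequencies at a small distance $x$ from a zero of $G_l$. The divisor attaining the minimum in (3.2) does not vanish at that zero. Hence

$$F_i\ge c\tau_i^2(x^{2\kappa_l}+L_l^{-2\kappa_l})$$

there, with $L_l$ evaluated at $N_i$. Also $|P|^2\le Cx^{2a_l(P)}$. Away from the zeros, $F_i\ge c$. For integers $0\le a\le\kappa$ and $L\ge1$,

$$\int_0^1\frac{x^{2a}\,dx}{x^{2\kappa}+L^{-2\kappa}}\le C\max(1,L^{2\kappa-2a-1}).$$

By (5.5), therefore,

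$$\int\frac{|P|^2}{F_i}\le\frac C{\tau_i^2V_i(P)}\qquad\text{for }P\in\mathcal P.\tag{A.1}$$

For fixed $\Lambda$, this gives (5.14) with $F=F_1$. Together with (5.5) and (5.8), it also gives

$$\mathbf z_{P,t}^\top W_i\mathbf z_{P,t}\le C\mu_i^{-d}\,\frac{K_i(P)}{N_i},\qquad\sum_t\mathbf z_{P,t}\mathbf z_{P,t}^\top\preceq\mu_i^{-d}\,\Gamma(F_i).\tag{A.2}$$

*Step 2: the labels.* Let $\Omega_n\in\mathcal L$ be the event that

$$\Gamma+\Delta_i\succeq\tfrac12\Gamma(F_i)\qquad\text{for all }i\ge1.\tag{A.3}$$

Split $W_i^{1/2}(\Delta_i-E\Delta_i)W_i^{1/2}$ according to $P$ and to the residue of $t$ modulo $d$. This gives a bounded number of sums of independent centered matrices. By (A.2) and Lemma 3, the matrix Bernstein inequality applies to each sum with $R$ and $v$ at most $C\mu_i^{-2d}N_i^{-\beta}$. Consequently,

$$\Pr(\Omega_n^c)\le Cn\sum_{i\ge1}\exp\big(-c(i+1)^{-4d}2^{i\beta}n^\beta\big)\to0.$$

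*Step 3: induction from fine to coarse levels.* The matrix $\Gamma$ is nonsingular, and $F_i\to f$ uniformly. So there is an $i_*=i_*(n)>1$ with $\Gamma(F_{i_*})\preceq2\Gamma$. Use the levels $1,\dots,i_*-1$, and set

$$\Psi_i=\Gamma+\sum_{i\le j<i_*}H_jH_j^\top.$$

It will be shown that, on $\Omega_n$,

$$E(\Psi_i^{-1}\mid\mathcal L)\preceq8W_i\qquad\text{for }1\le i\le i_*.\tag{A.4}$$

This holds for $i=i_*$. Suppose that it holds for $i+1$. In the rest of the proof, expectations are conditional on $\mathcal L$ and $\Omega_n$ is assumed to occur.

Fix $x\in\mathbf R^n$ and set

$$y=(\Gamma+\Delta_i)^{-1}x,\qquad e=(\Delta_i-H_iH_i^\top)y.$$

By (A.3),

$$\tfrac12y^\top\Gamma(F_i)y\le y^\top(\Gamma+\Delta_i)y\le2x^\top W_ix.\tag{A.5}$$

Now $x=(\Gamma+H_iH_i^\top)y+e$, and $\Psi_i$ dominates both $\Gamma+H_iH_i^\top$ and $\Psi_{i+1}$. Hence

$$x^\top\Psi_i^{-1}x\le2y^\top(\Gamma+H_iH_i^\top)y+2e^\top\Psi_{i+1}^{-1}e.$$

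Given $\mathcal L$, the vector $e$ and the matrix $\Psi_{i+1}$ are independent, because they involve inputs with different labels. By (A.5) and the inductive hypothesis,

$$E\,x^\top\Psi_i^{-1}x\le4x^\top W_ix+C\,E\,e^\top W_ie.\tag{A.6}$$

For each $P$, apply Lemma 1 to the variables $A^P_{t,u}$ and the vectors $w_{t,u}=(\mathbf z_{P,u}^\top y)W_i^{1/2}\mathbf z_{P,t}$. By (5.10),

$$\sum_tE(A^P_{t,u})^2\le C\Big(1+\frac n{K_i(P)}\Big).$$

It now follows from (A.2), (A.5) and Lemma 3 that

$$\begin{aligned}E\,e^\top W_ie&\le C\sum_P\mu_i^{-d}\,\frac{K_i(P)+n}{N_i}\sum_u(\mathbf z_{P,u}^\top y)^2\\&\le C(i+1)^{4d}(\Lambda2^i)^{-\beta}\,x^\top W_ix\\&\le C\Lambda^{-\beta}\,x^\top W_ix.\end{aligned}$$

Choose $\Lambda$, independently of $n$ and $i$, so large that the last term of (A.6) is at most $4x^\top W_ix$. This proves (A.4). The case $i=1$, together with Step 2, is (5.11) with $F=F_1$. ∎
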